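# Lifted connectivity inequalities for a temporal rural postman problem: exact facet criteria for one and for many service arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cascaded Graph Formulation (CGF) models the routes of several agents in the Rural Postman Problem with Temporal Unavailability (RPP-TU). Buriuly, Vachhani, Ravitharan, Sinha and Chauhan stated sufficient conditions for a connectivity inequality to define a facet of its polyhedron. Their inequality concerns one service arc and a vertex set that touches no other service arc.

We construct, in linear time, a lifted valid inequality for every set of service arcs and every set of layer vertices. For one service arc, we characterize when the lifted and the original inequalities define facets, under a covering hypothesis that allows the set to touch other service arcs. The characterization shows that the earlier conditions are insufficient. Without a covering hypothesis, recognizing the facets is NP-hard. For $p\ge2$ service arcs, we give a necessary and sufficient facet criterion on a class of regular sets, which yields new facets with coefficients up to $p$. Finally, the earlier cuts can leave an integrality ratio of $m/2$ for the fuel cost with $m$ service arcs, whereas a polynomially separable part of our family gives a constant ratio.

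## I. Introduction

In the RPP-TU, a fleet must traverse prescribed arcs of a network while avoiding the periods in which arcs are closed. Inspection of railway track between scheduled trains is the motivating example. Since the order of the services matters, routes are represented in a replicated graph, where each service takes an agent to the next copy of the network.

Buriuly et al. [1] studied the resulting polyhedron, building on the single-agent model of Tan and Sun [2] and the polyhedral work of Ávila et al. [3]. Their main theorem asserts that certain connectivity inequalities define facets. Such inequalities are classical for the rural postman problem without layers [4].

The closest other work concerns the time-dependent travelling salesman problem. Abeledo et al. [5] introduced admissible flow constraints on a layered graph. They also obtained facets by deleting from a subtour constraint the arcs that enter a set too late to visit all of it. Our lifting has the same motivation. With several agents, however, such arcs cannot simply be deleted, because two late agents can share the work. Godinho et al. [6] strengthened layered models with a separate flow for each customer, an idea that also underlies our separation algorithm. We know of no later facet result for the CGF.

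Our contributions are the following.

- We give a lifted inequality for any set of service arcs and any set of layer vertices (Theorem 1).
- We give necessary and sufficient facet conditions for one service arc, whenever the other services can be covered without any given agent and without contributing to the inequality (Theorem 2). This corrects and extends the main theorem of [1].
- We give a necessary and sufficient facet condition for several service arcs and regular sets (Theorem 3). These facets are not implied by all the connectivity inequalities together.
- We prove that facet recognition is NP-hard under the hypotheses of [1], and that removing their restrictions on the vertex set reduces the integrality ratio from unbounded to constant (Propositions 2 and 3).

Section II fixes the terminology and Section III recalls the formulation. Section IV contains the inequalities, the separation algorithm and the polyhedral study. Section V compares the results with [1], and Section VI concludes. Two lemmas are proved in the Appendix.

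## II. Preliminaries and Terminologies

**Base graph.** The base graph is a directed multi-graph $G=(V,A)$ with a depot $v_d$ and a set $A_*$ of $m\ge2$ service arcs. The other arcs are *deadhead arcs*. As in the polyhedral study of [1], they form a strongly connected graph $G_D$ on $V$. There are $K\ge2$ agents.

**Replicated graph.** For each agent $k$, the graph $\mathcal G=(\mathcal V,\mathcal A)$ contains:

- copies $1,\dots,m+1$ of $G_D$, called *layers*;
- for each $q\in A_*$ and $1\le l\le m$, an arc $a_{qkl}$ from the tail of $q$ in layer $l$ to the head of $q$ in layer $l+1$;
- two *terminals* $s_k,t_k$, an arc $s_kt_k$, an arc from $s_k$ to the depot of layer 1, and arcs from the depots of layers $2,\dots,m+1$ to $t_k$;
- a *sink-source arc* $t_ks_{k+1}$, where $s_{K+1}=s_1$.

We say that $a_{qkl}$ lies in *slot* $l$ of agent $k$, and we write $e=t_Ks_1$. The graph $\mathcal G$ is strongly connected. Each of its cycles either lies within a layer or contains all sink-source arcs.

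**Route.** A route of agent $k$ is a walk from $s_k$ to $t_k$ without sink-source arcs. The route consisting of $s_kt_k$ is *idle*. A walk *serves* $q$ if it contains a copy of $q$. Each agent can serve any sequence of at most $m$ service arcs.

**Potential difference.** An arc vector $c$ is a potential difference if $c_{uv}=\pi(v)-\pi(u)$ for some vertex function $\pi$. We use two standard facts about strongly connected graphs. A vector that vanishes on all closed walks is a potential difference. A vector that is non-negative on all closed walks is a potential difference plus a non-negative vector.

*Graph theory notations.* For $S\subseteq\mathcal V$, the sets $A(S)$, $\delta^+(S)$ and $\delta^-(S)$ consist of the arcs inside, leaving and entering $S$. The induced sub-graph is $G(S)$. The set of copies of $q$ is $\mathcal A_q$, and $\mathcal A_Q=\bigcup_{q\in Q}\mathcal A_q$. We write $X(F)=\sum_{a\in F}X_a$. Sums over walks count multiplicity.

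## III. The Cascaded Graph Formulation

A *solution* is a vector $X\in\mathbb Z_{\ge0}^{\mathcal A}$ with

$$X(\delta^+(v))=X(\delta^-(v))\quad(v\in\mathcal V),\qquad X_e=1,\tag{1}$$

$$X(\mathcal A_q)\ge1\quad(q\in A_*).\tag{2}$$

Given flow balance, $X_e=1$ is equivalent to the source constraints of [1]. A solution consists of the sink-source arcs, one route for each agent, and possibly some cycles within layers.

Let $P$ be the convex hull of the solutions. This is the polyhedron $\mathrm{CGF}_X$ of [1]. A solution is *tight* for an inequality if it satisfies it with equality. We write $X^0$ for the cycle in which all agents are idle. It satisfies (1) but not (2).

For $q\in A_*$, $S\subseteq\mathcal V$ and $U=\mathcal V\setminus S$, the *connectivity inequality* is

$$C(X):=X(\delta^+(S))+X(\mathcal A_q\cap A(U))\ge1.\tag{3}$$

The main theorem of [1, Section IV-D] asserts that (3) defines a facet of $P$ under the following *original hypotheses*:

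- $S$ avoids the depot;
- $G(U)$ is strongly connected;
- no copy of a service arc other than $q$ has an end in $S$;
- each component of $G(S)$ contains an end of a copy of $q$.

These hypotheses force all terminals into $U$, since a copy of another service arc lies on a cycle of $G(U)$. From now on, $S$ is an arbitrary set of layer vertices.

## IV. Proposed inequalities for the CGF

### A. Excursions and lifting

Fix $S$ and a non-empty set $Q\subseteq A_*$, and put $p=|Q|$. Let

$$H=(U,\ A(U)\setminus\mathcal A_Q).$$

An *excursion* is a non-empty walk with both ends in $U$, all inner vertices in $S$, and no arc in $H$. In particular, a single arc of $\mathcal A_Q\cap A(U)$ is an excursion. A route, or a closed walk meeting $U$, splits into excursions and arcs of $H$. When $Q=\{q\}$, the function $C$ counts these excursions.

The *load* $n(Z)$ of a walk $Z$ is its number of arcs in $\mathcal A_Q$. For $v\in S$, let $\mu^-(v)$ be the largest load of an initial part of an excursion ending at $v$. Let $\mu^+(v)$ be the largest load of a final part starting at $v$. Set both to zero on $U$. For vertices $v$ and arcs $a=uv$, define

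$$\mu(v)=\mu^-(v)+\mu^+(v),\qquad \mu(a)=\mu^-(u)+n(a)+\mu^+(v).$$

For a vertex of $S$ or an arc outside $H$, this is the largest load of an excursion through it. An excursion $E$ is *maximal* if $n(E)=\mu(a)$ for some arc $a$ of $E$. Every arc outside $H$ lies on a maximal excursion.

The *lifted inequality* of $(Q,S)$ is

$$\Lambda(X):=\sum_{a=uv\in\mathcal A}\big(\min\{p,\mu(a)\}-\min\{p,\mu(u)\}\big)X_a\ \ge\ p.\tag{4}$$

No strong component of $G(S)$ contains a service copy. The coefficients can therefore be computed in linear time, by contracting these components and finding longest paths in an acyclic graph.

**Lemma 1.** *The function $\Lambda$ vanishes on the arcs of $H$ and on closed walks in $G(S)$. For every excursion $E$ and every arc $a$ of $E$,*

$$\min\{p,n(E)\}\le\Lambda(E)\le\min\{p,\mu(a)\}.$$

*In particular, $\Lambda(E)=\min\{p,n(E)\}$ if $E$ is maximal.*

*Proof.* On $H$ we have $\mu=0$. A closed walk in $G(S)$ lies within a layer, and $\mu^-$ and $\mu^+$ are constant along it. This gives the first assertion.

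Let $E$ have arcs $a_1,\dots,a_r$ and inner vertices $v_1,\dots,v_{r-1}$. For a non-decreasing function $g$, put

$$g[E]=\sum_{i=1}^r g(\mu(a_i))-\sum_{i=1}^{r-1}g(\mu(v_i)).$$

We have $\mu(v_i)\ge\max\{\mu(a_i),\mu(a_{i+1})\}$. Fix $j$, and pair $a_i$ with $v_i$ for $i<j$ and with $v_{i-1}$ for $i>j$. This gives

$$g[E]\le g(\mu(a_j)).\tag{5}$$

For $g(t)=\min\{p,t\}$ we have $g[E]=\Lambda(E)$, so (5) is the upper bound.

For $g(t)=t$, the sum telescopes to $n(E)$. Hence $g(t)=\max\{0,t-p\}$ gives $g[E]=n(E)-\Lambda(E)$. If some $\mu(a_j)\le p$, then (5) yields $\Lambda(E)\ge n(E)$. Otherwise $\Lambda(E)=rp-(r-1)p=p$. ∎

**Theorem 1.** *For every $Q$ and $S$, inequality (4) is valid for $P$, and some solution satisfies it strictly.*

*Proof.* The function $t\mapsto\min\{p,t\}$ is subadditive on $t\ge0$. By Lemma 1,

$$\Lambda(Z)\ge\min\{p,n(Z)\}\tag{6}$$

for every route, closed walk, or sum of such walks $Z$. Every solution has load at least $p$, so (4) is valid. If two agents each serve all of $A_*$, then $\Lambda\ge2p$. ∎

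### B. Separation algorithm

Let $Q=\{q\}$. The terminals lie in one strong component $\bar H$ of $H$. Let $\bar S\supseteq S$ be the set of vertices outside $\bar H$, and let $\bar\Lambda$ be the left side of (4) for $(\{q\},\bar S)$. Then

$$\bar\Lambda(Z)\le C(Z)\quad\text{for every closed walk }Z.\tag{7}$$

To see this, note that an excursion for $\bar S$ cannot lie in $H$, since it would then lie in $\bar H$. It therefore contributes at least 1 to $C$, and by Lemma 1 at most 1 to $\bar\Lambda$. Arcs of $\bar H$ and closed walks in $G(\bar S)$ contribute nothing to $\bar\Lambda$.

Thus $\bar\Lambda\ge1$ dominates (3). Given $X\ge0$ satisfying (1), we separate as follows for each $q$.

**Step 1.** Redirect the heads of the arcs in $\mathcal A_q$ to a new vertex $\tau$, and use $X$ as capacities.

**Step 2.** Find a minimum $s_1$–$\tau$ cut, with source side $U$.

**Step 3.** If its capacity is below 1, put $S=\mathcal V\setminus U$ and return $\bar\Lambda\ge1$.

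**Proposition 1.** *If $X$ violates some inequality (3) for $q$, the algorithm returns a violated inequality. Otherwise $X$ lies in the convex hull of the non-negative integer vectors satisfying (1) and $X(\mathcal A_q)\ge1$.*

*Proof.* The cut with source side $U$ has capacity $X(\delta^+(U))+X(\mathcal A_q\cap A(U))$, which equals $C(X)$ by flow balance. In a cycle decomposition of $X$, the cycles through $e$ have total weight 1 and visit all terminals. A cut of capacity below 1 therefore has all terminals in $U$. The first assertion follows from (7).

If there is no such cut, there is a unit flow $f\le X$ along paths that start at $s_1$, avoid $e$, and end with a copy of $q$. After deleting $e$, the remainder $X-f$ decomposes into paths from the heads of these copies to $t_K$, and cycles within layers. Concatenate the paths and restore $e$. This writes $X$ as a convex combination of vectors of the required kind plus layer cycles, which are recession directions. ∎

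### C. Polyhedral study

The following property of a valid inequality appears in all our criteria.

**(Idle)** Each agent is idle in some tight solution.

The first lemma recovers the dimension formula of [1]. The second reduces the facet question to maximal excursions. Both are proved in the Appendix, by normalizing an equation so that it vanishes on a strongly connected sub-graph.

**Lemma 2.** *The affine hull of $P$ is given by (1). In particular, it contains $X^0$, and $\dim P=|\mathcal A|-|\mathcal V|$.*

**Lemma 3.** *Suppose that $H$ is strongly connected. Then (4) defines a facet of $P$ if and only if it satisfies (Idle) and the following holds: every $c\in\mathbb R^{\mathcal A}$ that vanishes on the arcs of $H$ and on all tight solutions also vanishes on all maximal excursions.*

When $H$ is strongly connected, each excursion $E$ extends by arcs of $H$ to a route. We denote such a route by $R_E$.

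#### 1) One service arc

For $Q=\{q\}$, consider two conditions on $S$.

**(Reserve)** For each agent $k$, the other agents have routes in $H$, one each, that together serve $A_*\setminus\{q\}$.

**(Use)** Every arc other than a sink-source arc lies on a route that either has no excursion, or has exactly one excursion and serves $q$.

**Theorem 2.** *Let $q\in A_*$, and let $S$ be any set of layer vertices satisfying (Reserve).*

1. *The lifted inequality $\bar\Lambda\ge1$ defines a facet of $P$ if and only if it satisfies (Idle).*
2. *The connectivity inequality (3) defines a facet of $P$ if and only if it satisfies (Idle) and $S$ satisfies (Use).*

*Proof.* **Part 1.** We apply Lemma 3 to $(\{q\},\bar S)$. It gives necessity at once. For sufficiency, let $c$ vanish on $\bar H$ and on all tight solutions, and let $E$ be a maximal excursion of agent $k$.

If $n(E)\ge1$, then $\bar\Lambda(E)=1$. Every route in $H$ lies in $\bar H$, so $R_E$ and the routes supplied by (Reserve) form a tight solution. Its $c$-value is $c(E)$, so $c(E)=0$.

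If $n(E)=0$, then $\bar\Lambda(E)=0$. Take a tight solution in which $k$ is idle, and replace the idle route by $R_E$. The result is again a tight solution, so $c(E)=0$.

**Part 2.** We first show that (Use) holds if and only if $C=\bar\Lambda$ on all circulations. The routes in (Use) are exactly those with $C(R)=\min\{1,n(R)\}$.

Suppose (Use) holds. By (7), the coefficient vector of $C-\bar\Lambda$ is a potential difference plus a non-negative vector. Complete each route in (Use) to a closed walk $Z$ by leaving the other agents idle. By (6) and (7),

$$C(Z)=\min\{1,n(Z)\}\le\bar\Lambda(Z)\le C(Z).$$

These closed walks cover all arcs, so the non-negative vector is zero.

Conversely, suppose $C=\bar\Lambda$ on circulations, and hence on routes. Every arc other than a sink-source arc lies on a route in $\bar H$, or on a route $R_E$ with $E$ maximal for $\bar S$. On these routes $\bar\Lambda=\min\{1,n\}$, so (Use) holds.

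Sufficiency now follows from part 1. For necessity, suppose (3) defines a facet. By (7) and Theorem 1, this facet lies in the proper face $\bar\Lambda=1$, so the two faces coincide. Hence $C-1=\kappa(\bar\Lambda-1)$ on the affine hull of $P$ for some $\kappa$. Evaluation at $X^0$ gives $\kappa=1$. The vectors satisfying (1) span all circulations, so (Use) holds. Part 1 gives (Idle). ∎

The proof shows that (Use) can be tested in linear time, by checking whether $C-\bar\Lambda$ is a potential difference. The other two conditions often hold automatically.

**Corollary 1.** *Suppose that one of the following holds:*

- *$S$ contains no vertex of two of the agents;*
- *$K\ge m+1$, and for each $r\in A_*\setminus\{q\}$ every agent has a route in $H$ serving $r$.*

*Then $\bar\Lambda\ge1$ defines a facet, and (3) defines a facet if and only if (Use) holds.*

*Proof.* Fix an agent $k$. In the first case, some other agent is untouched by $S$. It can serve $A_*\setminus\{q\}$ within $H$, and it can serve all of $A_*$ with $C=\bar\Lambda=1$.

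In the second case, assign the services other than $q$ to $m-1$ distinct agents other than $k$. A further agent other than $k$ can follow $R_E$, where $E$ is a maximal excursion for $\bar S$ serving $q$.

In both cases (Reserve) holds and $\bar\Lambda\ge1$ satisfies (Idle). Under (Use), the two inequalities have the same tight solutions. ∎

In the first case, $S$ is completely arbitrary on the layers of the remaining agents.

#### 2) Several service arcs

A *cell* is either a strong component of $G(S)$ or the part of one layer lying in $U$. We call $(Q,S)$ *regular* if $Q\ne A_*$ and:

- **(a)** in every layer, the part in $U$ contains the depot and induces a strongly connected graph;
- **(b)** no copy of a service arc outside $Q$ has an end in $S$;
- **(c)** in every slot, the tails of the $p$ arcs of $\mathcal A_Q$ lie in one cell, and their heads lie in one cell.

Condition (c) is vacuous for $p=1$. The set $S$ may vary between layers and between agents, and it may be disconnected.

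Slots $l$ and $l+1$ of an agent are *linked* if the head cell of the first and the tail cell of the second lie in $S$, and the latter is reachable from the former in $G(S)$. A *block* is a maximal interval of consecutively linked slots. A block may consist of one slot.

**Theorem 3.** *Let $(Q,S)$ be regular. Then (4) defines a facet of $P$ if and only if $p=1$ or some block has more than $p$ slots.*

*Proof.* By (a), (b) and $Q\neq A_*$, the graph $H$ is strongly connected.

**Step 1: the excursions.** By (b), the service copies on an excursion belong to $\mathcal A_Q$ and occupy an interval of slots in one block.

Conversely, take an interval $i,\dots,j$ in a block and assign any members of $Q$ to its slots. By (c) and the definition of a link, the corresponding arcs can be joined within $S$. Each layer is strongly connected and meets $U$. The walk therefore extends to an excursion that starts in layer $i$ and ends in layer $j+1$.

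If the interval is an initial segment of its block, this excursion is maximal. Indeed, every excursion through its last arc ends in layer $j+1$, and so uses only slots among $i,\dots,j$. The same argument with the first arc applies to final segments.

**Step 2: a supply of routes.** For disjoint $J,J'\subseteq Q$, construct a route $R_k(J,J')$ of agent $k$ as follows.

- Serve $J$ in the first $|J|$ slots. These form initial segments of blocks. Use one excursion for each segment, chosen depending only on $k$ and $J$.
- Serve $J'$ in the last $|J'|$ slots in the same way, using final segments.
- Fill the remaining slots, of which there are at least $m-p$, with all members of $A_*\setminus Q$, repeating some if necessary.

By (a), these pieces can be joined within $H$. Step 1 and Lemma 1 give

$$\Lambda(R_k(J,J'))=|J|+|J'|.$$

The route $R_k(Q,\emptyset)$, with all other agents idle, is a tight solution. Thus (Idle) holds. If $p=1$, the routes $R_k(\emptyset,\emptyset)$ give (Reserve), and Theorem 2 finishes the proof. Assume from now on that $p\ge2$.

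**Step 3: necessity.** If no block has more than $p$ slots, then $\mu\le p$ everywhere. The telescoping sum in Lemma 1 gives $\Lambda(X)=X(\mathcal A_Q)$ on $P$. Take distinct $q,q'\in Q$. The face of (4) lies in the proper face $X(\mathcal A_q)=1$. The inclusion is strict, because a solution can serve $q$ once and $q'$ twice. So (4) does not define a facet.

For sufficiency, assume that some block has more than $p$ slots. Let $c$ vanish on $H$ and on all tight solutions. We verify the condition of Lemma 3.

**Step 4: $c$ assigns a price to each service.** Consider any route $R$ of agent $k$ such that $\Lambda(R)=|J|$, where $J$ is the set of members of $Q$ that it serves. For any $k'\ne k$, the routes $R$ and $R_{k'}(Q\setminus J,\emptyset)$ form a tight solution, with the other agents idle. Hence $c(R)$ depends only on $k$ and $J$. Denote it by $f_k(J)$. Then

$$f_k(\emptyset)=0,\qquad f_k(J)=-f_{k'}(Q\setminus J)\quad(k'\ne k).$$

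Since $c$ vanishes on $H$,

$$c(R_k(J,J'))=c(R_k(J,\emptyset))+c(R_k(\emptyset,J')).$$

Thus each $f_k$ is additive on disjoint sets. It follows that $f_{k'}(Q)=0$ and $f_k=f_{k'}$. So there are numbers $\theta_q$, $q\in Q$, with sum zero, such that $f_k(J)=\sum_{q\in J}\theta_q$ for all $k$.

Suppose a maximal excursion $E$ either repeats no service or serves all of $Q$. By Lemma 1, the above applies to $R_E$, giving

$$c(E)=\sum_{q\text{ served by }E}\theta_q.\tag{8}$$

**Step 5: exchanging services.** Adding a cycle of $G(S)$ to a tight solution keeps it tight. So $c$ is a potential difference on each strong component of $G(S)$. After subtracting a potential difference whose potential is zero on $U$, we may assume that $c$ vanishes on all arcs inside cells. This changes neither $c$ on $H$ nor its values on excursions and solutions.

By (c), an arc $a_{qkl}$ of an excursion can be replaced by $a_{q'kl}$ for any $q'\in Q$. We insert connecting walks in those end cells that lie in $S$. This *exchange* changes the $c$-value by $c(a_{q'kl})-c(a_{qkl})$.

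An exchange preserves the load, which also shows that $\mu(a_{qkl})=\mu(a_{q'kl})$. Since all other arcs are retained, it preserves maximality.

We use exchanges in two situations.

- *The slot lies in a block with more than $p$ slots.* Take an excursion through the whole block whose other slots already serve $Q$. By (8), $c(a_{qkl})=c(a_{q'kl})$.
- *The slot lies in an initial or final segment with fewer than $p$ slots.* Fill the other slots of the segment with distinct members of $Q\setminus\{q,q'\}$. By (8), $c(a_{qkl})-c(a_{q'kl})=\theta_q-\theta_{q'}$.

The first slot of a block with more than $p$ slots is in both situations. Hence all $\theta_q$ are equal, and so they are zero.

Every slot is in at least one situation. Indeed, in a block with at most $p$ slots, the last slot is a final segment of length $1<p$, and the others form an initial segment of length less than $p$. Therefore no exchange changes the $c$-value.

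Exchanges turn any maximal excursion into one that repeats no service or serves all of $Q$. By (8), its $c$-value is zero. Lemma 3 completes the proof. ∎

## V. Results and Discussion

### A. An explicit family

Let $B\subseteq V\setminus\{v_d\}$, and suppose that $B$ and $V\setminus B$ induce strongly connected sub-graphs of $G_D$. Suppose also that no service arc has exactly one end in $B$. Let $Q$ be the set of service arcs inside $B$, with $1\le p<m$, and let $S$ consist of all copies of $B$.

The pair $(Q,S)$ is regular, and each agent has one block of $m$ slots. On the part of $S$ in layer $l$, we have $\mu^-=l-1$ and $\mu^+=m+1-l$. Write $\delta_l^-$ and $\delta_l^+$ for the arcs entering and leaving $S$ in layer $l$, over all agents. Theorem 3 gives the facet

$$\sum_{l=1}^{m+1}\Big(\min\{p,m+1-l\}\,X(\delta_l^-)-\max\{0,p+1-l\}\,X(\delta_l^+)\Big)\ge p.\tag{9}$$

**The original hypotheses are insufficient.** For $p=1$, this set $S$ satisfies all of them, as well as (Reserve). However, a route entering $S$ in layer $m+1$ has an excursion that does not serve $q$. So (Use) fails, and by Theorem 2 inequality (3) does not define a facet. It remains a valid cut, and (9) is a facet that dominates it.

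For a concrete instance, define a *spur* at a vertex $v$ to consist of a new vertex $v'$, deadhead arcs $vv'$ and $v'v$, and a service arc $vv'$. Join $v_d$ to a vertex $w$ by two opposite deadhead arcs, attach one spur at each of $v_d$ and $w$, and take $B=\{w,w'\}$.

**The facets with $p\ge2$ are new.** Suppose a facet from Theorem 3 with $p\ge2$ were implied by (1), non-negativity and the inequalities (3), which include (2) as the case $S=\emptyset$. On the affine hull of $P$, the function $\Lambda-p$ would then be a positive multiple of some $X_a$ or some $C-1$.

Evaluation at $X^0$ excludes the first possibility and forces $\Lambda=pC$ in the second. But the route $R_k(\{q\},\emptyset)$, with the other agents idle, has $\Lambda=1$ and an integer value of $C$. This is a contradiction.

### B. Hardness without a covering hypothesis

Unless $\mathrm P=\mathrm{NP}$, no polynomially testable condition characterizes the facets among the inequalities considered in [1].

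**Proposition 2.** *It is NP-hard to decide whether (3) defines a facet, even when $K=2$, the graph $H$ is strongly connected, and both (Use) and the original hypotheses hold.*

*Proof.* Deciding whether a digraph $D_0$ has a Hamiltonian $x$–$y$ path is NP-complete [7]. Form $D$ from five copies of $D_0$, joining $y$ in each of the first four to $x$ in the next.

If $D_0$ has such a path, then $D$ has a Hamiltonian path. Conversely, suppose at most two vertex-disjoint paths cover $D$. Some copy contains none of their ends, and that copy is traversed by a Hamiltonian $x$–$y$ path.

Build a base graph with vertices $v_d$, $h$, and $u_r,z_r$ for each node $r$ of $D$. Attach a spur at $h$, and call its service arc $q$. Add the service arcs $u_rz_r$ and the deadhead arcs

$$v_dh,\quad hu_r,\quad hz_r,\quad z_ru_r,\quad u_rv_d,\quad\text{and}\quad z_ru_{r'}\ \text{ for each arc }rr'\text{ of }D.$$

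Let $S$ consist of the copies of $h$ and $h'$ in layers $2,\dots,m$.

The first and last layers lie wholly in $H$. The route that repeats service $u_rz_r$ in every slot passes within $H$ through all other copies of $u_r$ and $z_r$. From each of these copies of $u_r$, one can reach the depot and then the sink. So $H$ is strongly connected, and the original hypotheses hold. Every arc outside $H$ lies on an excursion serving $q$, so (Use) holds.

If $D$ has a Hamiltonian path, either agent can follow it within $H$, serving $A_*\setminus\{q\}$ and reaching the depot in layer $m$. It may stop there, or serve $q$ with one excursion. Thus (Reserve) and (Idle) hold, and (3) defines a facet by Theorem 2.

Conversely, suppose (3) defines a facet. By (7), the lifted inequality defines the same facet, so Lemma 3 gives (Idle). One agent therefore serves all $m$ arcs, each once, with a single excursion. Between consecutive services $r,r'$ other than $q$, it must avoid $S$, and so it uses the arc $z_ru_{r'}$. Deleting $q$ from its sequence of services leaves at most two disjoint paths covering $D$. ∎

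### C. Strength of the relaxation

Consider minimizing the fuel cost, in which each copy of a base arc $a$ costs $W_a\ge0$ and all other arcs are free. Assume that every service arc has a parallel deadhead arc of no greater weight. Parallel deadhead arcs also appear in the railway case study of [1].

We use two known results.

- In an Eulerian digraph, all arcs at a vertex can be split off in pairs without reducing the arc-connectivity between any two other vertices [8], [9].
- Consider a non-negative circulation with at least one unit leaving every non-empty proper vertex set. For non-negative costs, some closed walk through all vertices costs at most $\rho$ times as much, where $\rho$ is an absolute constant. Traub and Vygen [10] proved $\rho\le22$, and Vygen [11] improved this to $\rho<15$.

**Proposition 3.** *Consider the linear relaxation given by (1), (2) and $X\ge0$.*

1. *After adding all inequalities (3) that satisfy the original hypotheses, the integrality ratio can be at least $m/2$, for every even $m\ge4$.*
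2. *After adding the inequalities separated in Section IV-B, it is at most $\rho$.*

*Proof.* **Part 1.** Join $v_d$ and $w$ by opposite deadhead arcs of weight 1. Attach two spurs at $w$ and $m-2$ spurs at $v_d$, with all their arcs of weight zero. Every solution costs at least 2.

Let agent 1 serve the spurs at $v_d$. With weight $2/m$, let agent 2 travel to $w$, alternate between its two spurs for $m$ slots, and return. With the remaining weight, agent 2 is idle, and any further agents are idle. This point satisfies (1) and (2), and it costs $4/m$.

For a spur $q$ at $v_d$, agent 1 alone gives $C\ge1$. For a spur $q$ at $w$, the original hypotheses put all copies of the other service arc at $w$ inside $U$. The alternating route then has at least $m/2$ excursions, so again $C\ge1$.

**Part 2.** Let $X$ be a rational optimum. Map every copy to its base vertex or arc, map the terminals to $v_d$, and discard the arcs at terminals. This gives a circulation on $G$ of the same cost.

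Subdivide each service arc $q$ by a vertex $b_q$. The unit flow in the proof of Proposition 1 projects to a unit flow from $v_d$ to $b_q$. By flow balance, every cut separating two vertices of $T=\{v_d\}\cup\{b_q:q\in A_*\}$ carries at least one unit in each direction.

Scale to integers, split off all vertices outside $T$, and scale back. Under shortest-path costs, the cost does not increase. The second cited result gives a closed walk through $v_d$ and every service arc, of cost at most $\rho$ times that of $X$. Replace repeated traversals of service arcs by their parallel deadhead arcs. The resulting walk is a route for one agent that serves all of $A_*$. ∎

## VI. Conclusion

Truncating the largest load of an excursion gives one lifting formula for all sets of service arcs and layer vertices. For one service arc, it leads to exact facet criteria under (Reserve), and these correct and extend the facet theorem of [1]. For several service arcs and regular sets, it gives a new facet exactly when some block has more slots than there are services in $Q$. The single-service inequalities can be separated by $m$ minimum cuts and already give a constant integrality ratio for the fuel cost.

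As in [1], the facet statements concern the spatial polyhedron in which repeated service is allowed. The inequalities remain valid when the temporal constraints and service equalities are imposed, but we do not claim that they remain facets. Separation over all sets $Q$ and a computational evaluation are left open.

## References

[1] S. Buriuly, L. Vachhani, S. Ravitharan, A. Sinha and S. Chauhan, "Polyhedral study of a temporal rural postman problem: application in inspection of railway track without disturbing train schedules," arXiv:2411.02822, 2024.

[2] G. Tan and J. Sun, "An integer programming approach for the rural postman problem with time dependent travel times," *Proc. COCOON*, 2011.

[3] T. Ávila, Á. Corberán, I. Plana and J. M. Sanchis, "A new branch-and-cut algorithm for the generalized directed rural postman problem," *Transportation Science* 50, 750–761, 2016.

[4] Á. Corberán and J. M. Sanchis, "A polyhedral approach to the rural postman problem," *European Journal of Operational Research* 79, 1994.

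[5] H. Abeledo, R. Fukasawa, A. Pessoa and E. Uchoa, "The time dependent traveling salesman problem: polyhedra and algorithm," *Mathematical Programming Computation* 5, 2013.

[6] M. T. Godinho, L. Gouveia and P. Pesneau, "Natural and extended formulations for the time-dependent traveling salesman problem," *Discrete Applied Mathematics* 164, 2014.

[7] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[8] A. Frank, "On connectivity properties of Eulerian digraphs," *Annals of Discrete Mathematics* 41, 1989.

[9] B. Jackson, "Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs," *Journal of Graph Theory* 12, 1988.

[10] V. Traub and J. Vygen, "An improved approximation algorithm for ATSP," *Proc. STOC*, 2020; arXiv:1912.00670.

[11] J. Vygen, "Better approximation guarantee for Asymmetric TSP," arXiv:2603.14334, 2026.

## Appendix: Proofs of Lemmas

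Both proofs use the following normalization.

**Claim.** *Let $H'$ be a strongly connected sub-graph of $\mathcal G$ containing the cycle $X^0$. Suppose that, for each agent, all its routes in $H'$ have the same $c$-value. Then one can add a linear combination of (1) to an equation $cX=\gamma$ so that its coefficients vanish on $H'$.*

*Proof.* Add a multiple of $X_e=1$ so that $cX^0=0$. A closed walk in $H'$ through $s_1$ splits into rounds, each consisting of the sink-source arcs and one route per agent. Every round has the same value as $X^0$, namely zero.

By strong connectivity, any other closed walk in $H'$ can be inserted into one through $s_1$, so it also has value zero. Hence $c$ is a potential difference on $H'$. Subtract the corresponding combination of flow equations. ∎

**Proof of Lemma 2.** Suppose $cX=\gamma$ for all solutions. Any agent may follow an arbitrary route while another serves all of $A_*$. The Claim therefore applies with $H'=\mathcal G$ and reduces the equation to $0=0$. So (1) defines the affine hull.

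The flow equations have rank $|\mathcal V|-1$. The equation $X_e=1$ is independent of them, since $X^0$ is a circulation with $X^0_e\ne0$. This gives the dimension. ∎

**Proof of Lemma 3.** *Necessity.* Suppose agent $k$ is idle in no tight solution. Then the face of (4) lies in the proper face $X_{s_kt_k}=0$. The latter also contains a solution in which $k$ and another agent each serve all of $A_*$, and this solution is not tight. Hence (4) does not define a facet.

Now suppose (4) defines a facet, and let $c$ vanish on $H$ and on all tight solutions. Then $cX=\kappa(\Lambda(X)-p)$ on the affine hull of $P$ for some $\kappa$. Evaluation at $X^0$ gives $\kappa=0$. For any excursion $E$, replacing the appropriate idle route of $X^0$ by $R_E$ gives another point of the affine hull. Thus $c(E)=0$.

*Sufficiency.* The face is non-empty by (Idle) and proper by Theorem 1. Suppose $cX=\gamma$ for all tight solutions. We show that this equation is a combination of (1) and $\Lambda(X)=p$.

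In a tight solution where $k$ is idle, the idle route can be replaced by any route of $k$ in $H$, and the result is a tight solution. By the Claim, we may assume that $c$ vanishes on $H$. Subtracting $\gamma/p$ times the equation $\Lambda(X)=p$, we may also assume that $\gamma=0$. By hypothesis, $c$ now vanishes on every maximal excursion.

For $v\in S$, choose an initial part $I_v$ of an excursion that ends at $v$ and has load $\mu^-(v)$. Choose a final part $O_v$ that starts at $v$ and has load $\mu^+(v)$. For $v\in U$, let both be empty. Put $\pi(v)=c(I_v)$.

For $v\in S$, the excursion $I_vO_v$ has load $\mu(v)$, which is at least $\mu(a)$ for the last arc $a$ of $I_v$. It is therefore maximal, and $c(O_v)=-\pi(v)$. This identity is trivial for $v\in U$.

For an arc $a=uv$ outside $H$, the excursion $I_u\,a\,O_v$ has load $\mu(a)$ and is maximal. Hence

$$c_a=\pi(v)-\pi(u).$$

On arcs of $H$, both sides are zero. So $c$ is a potential difference, that is, a combination of the flow equations. By Lemma 2, the face has dimension $\dim P-1$. ∎
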